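\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{d_\nu}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ptrue}{P^{*,[0,\tau]}_{\infty,\infty}}
\newcommand{\Pemp}{P^{*,[0,\tau]}_{m,n}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Minimax Optimality of the Sinkhorn Bridge\\ for Two-Sample Schr\"odinger Bridge Estimation}
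\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sinkhorn bridge estimates a Schr\"odinger bridge by inserting empirical entropic transport potentials into the drift of a diffusion. Suppose that $m$ samples are drawn from a bounded source in $\R^d$, and $n$ samples from a target with a positive density on a compact connected manifold of dimension $\dn\ge3$. \citet{maeda} showed that the squared total variation error on the time interval $[0,\tau]$ is $O(1/m+1/n)$. Their bound contains the factors $d\,\eps^{-9\dn-6}$ and $(1-\tau)^{-\dn-2}$, where $\eps$ is the volatility. We prove that, for $\eps\le1$, the same estimator has error at most of order
\[
\frac{1}{m\,\eps^{\dn/2}}+\frac{1}{n\,(\eps(1-\tau))^{\dn/2}} .
\]
This holds for all sample sizes, with no logarithmic factor, with no dependence on $d$, and under weaker assumptions. We prove a matching minimax lower bound for small $\eps$ and $\tau$ bounded away from zero. We also show that polynomially many Sinkhorn iterations attain this rate. The main tool is a localized empirical process bound for entropic potentials that needs no regularity of the source.
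\end{abstract}

\section{Introduction}

Among all processes with initial law $\mu$ and terminal law $\nu$, the Schr\"odinger bridge is the one closest in relative entropy to Brownian motion with volatility $\eps$. It is used in generative modeling \citep{debortoli}, where $\mu$ and $\nu$ are known only through samples. The joint law of its endpoints solves an entropic optimal transport (EOT) problem, whose empirical version can be solved by the Sinkhorn algorithm \citep{cuturi}. \citet{pooladian} turned the resulting potentials into an estimated drift, called the corresponding process the \emph{Sinkhorn bridge}, and analyzed it when $\mu$ is known.

\citet{maeda} treated the case in which both marginals are sampled, and obtained the rate $1/m+1/n$ in squared total variation. For fixed $\eps$ and a fixed stopping time $\tau<1$, this is the parametric rate. In applications, however, $\eps$ is small and $\tau$ is close to one, so the factors in front of $1/m$ and $1/n$ decide how many samples are needed. For a three-dimensional target, their bound becomes informative only when the sample sizes exceed $d\,\eps^{-33}$.

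\subsection{Contributions}

We determine these factors up to constants. Let $P^*_{\infty,\infty}$ be the true bridge, $P^*_{m,n}$ the Sinkhorn bridge, $R$ the radius of the source, and $\dn\ge3$ the intrinsic dimension of the target.

\paragraph{Sharp statistical rate for the Sinkhorn bridge.}
Theorem~\ref{thm:upper} states that
\begin{equation}\label{eq:intro}
\E\big[\TV^2(\Ptrue,\Pemp)\big]\lesssim
\Big(1\vee\frac R\eps\Big)^{\dn/2}\Big(\frac1m+\frac1n\Big)
+\Big(\frac{\tau}{\eps(1-\tau)}\Big)^{\dn/2}\frac1n .
\end{equation}
Compared with \citet[Theorem~1]{maeda}, the exponent of $1/\eps$ falls from $9\dn+6$ to $\dn/2$, and that of $1/(1-\tau)$ falls from $\dn+2$ to $\dn/2$. The ambient dimension disappears, which answers a question raised in their conclusion. In the example above, $d\,\eps^{-33}$ becomes $\eps^{-3/2}$.

\paragraph{Matching lower bound.}
On every compact connected manifold of dimension at least three, no estimator improves on \eqref{eq:intro} by more than a constant factor when $\eps$ is small, $\tau$ is bounded away from zero, and the right-hand side is at most one (Theorem~\ref{thm:lower}). The term in $1/m$ is unavoidable even when the target is known.

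\paragraph{Guarantee after finitely many iterations.}
Stopping the Sinkhorn algorithm after $k$ iterations adds at most a constant times $(1\vee R/\eps)^2/k$ to \eqref{eq:intro} (Theorem~\ref{thm:iter}).

\subsection{Related Work}

\paragraph{Schr\"odinger bridge problem.}
We refer to \citet{leonard} for background. The closest results to ours are those of \citet{pooladian} and \citet{maeda}, recalled in Section~\ref{sec:known}. We use their estimator and their loss. We also use their device, which goes back to \citet{stromme}, of passing through a plan built from the population potential and the empirical target. \citet{maeda} then bound the error of the potentials in the supremum norm. Our proof instead compares conditional distributions directly.

\paragraph{Entropic optimal transport.}
\citet{rigollet} proved parametric rates for potentials and couplings, with constants exponential in $1/\eps$. \citet{stromme} obtained polynomial constants governed by the intrinsic dimension. For Lipschitz costs and two marginals with densities bounded above and below on convex sets in $\R^d$, \citet{gns} improved these constants. They bound the squared error of the potentials by $\eps^{-7d-4}/n$ and the bias of the cost by $\eps^{-4d-2}/n$. \citet{belomestny} gives polynomial supremum-norm bounds under additional stability conditions, and \citet{gonzalezmena} treat a discrete marginal. \citet{kato} study entropic maps as estimators of a regular Brenier map.

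For arbitrary marginals on $[0,1]^d$ with $d>4$, \citet{leung} showed that the minimax squared Hellinger risk for the coupling density is $1\wedge(n\eps^{d/2})^{-1/2}$, for small $\eps$ and up to logarithms. The threshold $n\asymp\eps^{-d/2}$ thus already appears in their work. Our rate for the coupling is the square of theirs, with $\dn$ in place of $d$. The results are compatible, because we assume a regular target and use a different loss.

\paragraph{Origins of the techniques.}
The entropy bound of \citet{bronshtein} has been applied to transport potentials by \citet{chizat} and \citet{groppe}, among others. Measuring curvature by conditional variances along a segment of potentials is familiar from stability theory; see \citet{delalande}. Our cells are a functional form of Macbeath regions. Their engulfing property is classical \citep{ewald}, and a packing bound of the order we need was proved for convex bodies by \citet{arya}. Our proof of that bound uses the logarithmic Laplace transform in the manner of \citet{klartag}. Chaining with simultaneous $L^2$ and $L^\infty$ control follows \citet{birge}. The link between smoothed empirical measures and $\chi^2$-information is due to \citet{goldfeld}. The new ingredients are the localized bound in Proposition~\ref{prop:local} and the out-of-sample comparison in Lemma~\ref{lem:out}.

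\subsection{Notations}
We write $|\cdot|$ for Euclidean and Hilbert norms, $B(x,r)$ for a closed ball, and $\vol$ for Lebesgue measure. A convex body is a compact convex set with nonempty interior. For a measure $\rho$ we put $\rho(f)=\int f\,d\rho$. The total mass of the absolute value of a signed measure is $\|\cdot\|_1$, and $\TV(P,Q)=\frac12\|P-Q\|_1$. The Kullback--Leibler divergence is $H(P\|Q)$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ are positive and depend only on the numbers $\dn$ and $A$ in Assumption~\ref{ass:target}.

\section{Preliminaries}

\subsection{Entropic Optimal Transport}
Let $\mu,\nu$ be compactly supported probability measures on $\R^d$. The EOT plan $\pi^*_{\infty,\infty}$ is the unique coupling of $\mu$ and $\nu$ minimizing $\int\frac12|x-y|^2d\pi+\eps H(\pi\|\mu\otimes\nu)$. Its density with respect to $\mu\otimes\nu$ is $e^{(f(x)+g(y)-|x-y|^2/2)/\eps}$, where the potentials $(f,g)=(f^*_{\infty,\infty},g^*_{\infty,\infty})$ satisfy
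\begin{equation}\label{eq:system}
f(x)=-\eps\log\int e^{(g(y)-|x-y|^2/2)/\eps}\nu(dy),\qquad
g(y)=-\eps\log\int e^{(f(x)-|x-y|^2/2)/\eps}\mu(dx).
\end{equation}
These formulas define the potentials on all of $\R^d$ \citep{nutz}. Their additive normalization plays no role below.

\subsection{Schr\"odinger Bridge}
The bridge $P^*_{\infty,\infty}$ is obtained by drawing two endpoints from $\pi^*_{\infty,\infty}$ and joining them by a Brownian bridge of volatility $\eps$. More generally, for a compactly supported probability measure $\rho$ and a continuous function $g$, put
\[
b_{g,\rho}(z,t)=\frac1{1-t}\left(-z+\frac{\int y\,e^{(g(y)-|y-z|^2/(2(1-t)))/\eps}\rho(dy)}{\int e^{(g(y)-|y-z|^2/(2(1-t)))/\eps}\rho(dy)}\right),
\]
and let $P[g,\rho]$ be the law of the solution of $dX_t=b_{g,\rho}(X_t,t)\,dt+\sqrt\eps\,dB_t$ with $X_0\sim\mu$. By \citet[Proposition~3.1]{pooladian}, $P[g,\rho]$ is the mixture of Brownian bridges with endpoint law
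\begin{equation}\label{eq:endpoints}
\mu(dx)\,Q(x,dy),\qquad Q(x,dy)\propto e^{(g(y)-|x-y|^2/2)/\eps}\rho(dy),
\end{equation}
where each $Q(x,\cdot)$ is a probability measure. In particular, $P^*_{\infty,\infty}=P[g^*_{\infty,\infty},\nu]$. A superscript $[0,\tau]$ denotes restriction to that time interval.

\subsection{Sinkhorn Algorithm}
Let $X_1,\dots,X_m\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with empirical measures $\mu_m$ and $\nu_n$. Let $(f^*_{m,n},g^*_{m,n})$ solve \eqref{eq:system} for $(\mu_m,\nu_n)$. The Sinkhorn algorithm starts from $g^{(0)}_{m,n}=0$. It computes $f^{(k+1)}_{m,n}$ from $g^{(k)}_{m,n}$ by the first equation of this empirical system, and then $g^{(k+1)}_{m,n}$ from $f^{(k+1)}_{m,n}$ by the second.

\subsection{Known Convergence Rates}\label{sec:known}
Suppose that both supports lie in $B(0,R)$. Suppose also that $\nu$ has a positive Lipschitz density on a compact, connected, smooth submanifold without boundary, of dimension $\dn\ge3$. When $\mu$ is known, \citet{pooladian} bound the expected squared total variation error by $O(n^{-1/2})$, with polynomial factors in $1/\eps$ and $1/(1-\tau)$. For two samples, \citet[Theorem~1]{maeda} give
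\begin{equation}\label{eq:maeda}
\E\big[\TV^2(\Ptrue,\Pemp)\big]\le C_\nu\left\{
\frac{R^2}{n(1-\tau)^{\dn+2}\eps^{\dn}}
+\frac{\tau}{1-\tau}\Big(\eps^2+\frac{dR^8}{\eps^2}\Big)\Big(\frac R\eps\Big)^{9\dn+4}\Big(\frac1m+\frac1n\Big)\right\}.
\end{equation}
Their Theorem~2 bounds the additional error after $k$ iterations by a multiple of $\tanh(R^2/\eps)^{4k}$.

\section{Main Results}

\subsection{Sinkhorn Bridge with Two Samples}
The estimators we study are
\[
P^*_{m,n}=P[g^*_{m,n},\nu_n]\qquad\text{and}\qquad P^k_{m,n}=P[g^{(k)}_{m,n},\nu_n].
\]
As in \citet{maeda}, the drift depends only on the samples, while the process starts from a fresh draw from $\mu$. The error therefore measures performance at starting points that were not seen in training.

\subsection{Convergence Rates}

\begin{assumption}\label{ass:source}
The measure $\mu$ is supported in $B(0,R)$.
\end{assumption}

\begin{assumption}\label{ass:target}
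For some integer $\dn\ge3$ and some $A\ge1$, there are at most $A$ convex bodies $D_i\subset B(0,1)\subset\R^{\dn}$ and $C^2$ maps $\chi_i:\R^{\dn}\to\R^d$ with the following properties. Here $\rho_i$ is the image under $\chi_i$ of Lebesgue measure on $D_i$.
\begin{enumerate}
\item[(a)] The directional derivatives satisfy $|\partial_h\chi_i|\le A|h|$ and $|\partial_h^2\chi_i|\le A|h|^2$ everywhere.
\item[(b)] $A^{-1}\sum_i\rho_i\le\nu\le A\sum_i\rho_i$.
\item[(c)] The graph that joins $i$ and $j$ when $(\rho_i\wedge\rho_j)(\R^d)\ge1/A$ is connected.
\end{enumerate}
\end{assumption}

The setting of Section~\ref{sec:known} satisfies Assumption~\ref{ass:target}. To see this, take finitely many smooth charts, defined on a neighborhood of $B(0,2)$, such that the images of the open unit ball cover the manifold. Extend them by a cutoff and let $D_i=B(0,1)$. Then (a) and (b) hold for large $A$ by compactness, and (c) holds by connectedness. Assumption~\ref{ass:target} also allows discontinuous densities, boundaries and self-intersections. The number $A$ does not change when $\R^d$ is embedded isometrically in a larger space.

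\begin{theorem}[Statistical convergence rate]\label{thm:upper}
Under Assumptions~\ref{ass:source} and~\ref{ass:target}, for all $m,n\ge1$, $\eps>0$ and $\tau\in[0,1)$,
\[
\E\big[\TV^2(\Ptrue,\Pemp)\big]\lesssim
\mathcal R_{m,n}:=\Big(1\vee\frac R\eps\Big)^{\dn/2}\Big(\frac1m+\frac1n\Big)
+\Big(\frac{\tau}{\eps(1-\tau)}\Big)^{\dn/2}\frac1n .
\]
The implied constant depends only on $\dn$ and $A$.
\end{theorem}

\begin{remark}
The condition $\dn\ge3$ is used only to sum the geometric series \eqref{eq:series}. Evaluating that sum for $\dn=1$ and $\dn=2$ gives the same theorem with the factor $(1\vee R/\eps)^{\dn/2}$ replaced by $1\vee R/\eps$ and by $(1\vee R/\eps)\log^2(e\vee R/\eps)$, respectively. We do not claim sharpness in these two cases.
\end{remark}

The two terms of $\mathcal R_{m,n}$ have different origins. The first is the cost of estimating the coupling. Unlike its counterpart in \eqref{eq:maeda}, it stays bounded as $\tau\to1$. The second is the cost of resolving $\nu$ at the length scale $\sqrt{\eps(1-\tau)/\tau}$. Thus stopping later calls for more target samples, but not for more source samples.

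For the lower bound, an \emph{estimator} is any Markov kernel $\widehat K$, depending measurably on the two samples, such that $\widehat K(x,\cdot)$ is a law on paths over $[0,\tau]$ starting at $x$. It produces the path measure $\mu\widehat K=\int\widehat K(x,\cdot)\mu(dx)$. The Sinkhorn bridge has this form.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $M\subset\R^d$ be a compact, connected, smooth submanifold without boundary, of dimension $\dn\ge3$, with normalized volume $\nu_0$. Let $\mathcal M$ consist of the pairs $(\mu,\nu)$ such that $\supp\mu\subset B(0,R)$ and $d\nu/d\nu_0$ is smooth with values in $[\frac12,\frac32]$. Put
\[
\kappa_1=\frac R\eps,\qquad \kappa_2=\frac{\tau}{\eps(1-\tau)}.
\]
There are $c_M,C_M>0$, depending only on $M$, such that for $\kappa_1\wedge\kappa_2\ge C_M$ and all $m,n\ge1$,
\[
\inf_{\widehat K}\sup_{(\mu,\nu)\in\mathcal M}\E\big[\TV^2(\Ptrue,\mu\widehat K)\big]
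\ge c_M\left\{1\wedge\left(\frac{(\kappa_1\wedge\kappa_2)^{\dn/2}}m+\frac{\kappa_2^{\dn/2}}n\right)\right\}.
\]
\end{theorem}

All targets in $\mathcal M$ satisfy Assumption~\ref{ass:target} with one value of $A$. If $\tau\ge R/(1+R)$, then $\kappa_2\ge\kappa_1$. Hence for such $\tau$ and for $\eps\le R/C_M$, the minimax risk is of order $1\wedge\mathcal R_{m,n}$, jointly in $m,n,\eps,\tau$ and $R$, and the Sinkhorn bridge attains it. The same holds for all $\tau\ge\tau_0>0$ and small $\eps$, if the constants may depend on $R$ and $\tau_0$.

Like Theorem~\ref{thm:upper}, the class $\mathcal M$ puts no uniform bound on the derivatives of the density. The term in $1/m$ is proved with $\nu=\nu_0$. The densities used for the term in $1/n$ are uniformly Lipschitz once $n\ge\kappa_2^{1+\dn/2}$.

We next account for the optimization error.

\begin{theorem}[Rate after $k$ iterations]\label{thm:iter}
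In the setting of Theorem~\ref{thm:upper}, for every $k\ge1$,
\[
\E\big[\TV^2(\Ptrue,P^{k,[0,\tau]}_{m,n})\big]\lesssim\mathcal R_{m,n}+\frac1k\Big(1\vee\frac R\eps\Big)^2 .
\]
\end{theorem}

Thus $k\ge(1\vee R/\eps)^{2-\dn/2}(m\wedge n)$ iterations suffice to attain $\mathcal R_{m,n}$. The geometric bound of \citet{maeda} is better as $k\to\infty$ with $\eps$ fixed, but it starts to decay only when $k$ is of order $e^{2R^2/\eps}$. The $1/k$ rate on the sample is a known consequence of the arguments of \citet{altschuler} and \citet{dvurechensky}. What we add is its transfer to fresh starting points.

\subsection{A Localized Bound for Entropic Potentials}\label{sec:local}
The following estimate drives Theorem~\ref{thm:upper}. Fix $\eta\in(0,1]$. Let $\beta$ be a nonzero finite positive measure on the unit ball of $\R^d$, and let $u$ be a bounded measurable function. Define
\begin{equation}\label{eq:family}
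F_s(y)=\log\int e^{\ip xy/\eta+su(x)}\beta(dx),\qquad
P_s^y(dx)=e^{\ip xy/\eta+su(x)-F_s(y)}\beta(dx),
\end{equation}
\[
v(y)=F_0(y)-F_1(y),\qquad \Gamma(y)=\int_0^1s(1-s)\,\partial_s^2F_s(y)\,ds .
\]
Then $P_1^y=e^{u+v(y)}P_0^y$, and $v$ is a rescaled difference of two entropic potentials. Taylor's formula gives $H(P_0^y\|P_1^y)=\int_0^1(1-s)\partial_s^2F_s\,ds$ and $H(P_1^y\|P_0^y)=\int_0^1s\,\partial_s^2F_s\,ds$. Therefore
\begin{equation}\label{eq:GammaKL}
0\le\Gamma(y)\le H(P_0^y\|P_1^y)\wedge H(P_1^y\|P_0^y).
\end{equation}

\begin{proposition}\label{prop:local}
Under Assumption~\ref{ass:target}, there is a random variable $\zeta\ge0$, possibly on an extension of the probability space, such that $\E\zeta^2\lesssim\eta^{-\dn/2}/n$ and, almost surely,
\[
|(\nu_n-\nu)(v)|\le\zeta\sqrt{\nu(\Gamma)}+\zeta^2\qquad\text{for all }(\beta,u).
\]
\end{proposition}

Since the source is arbitrary, the potentials can be almost flat in some directions and sharply curved in others. At each scale $t\in[\eta,1]$ we therefore use convex cells whose shapes are adapted to the potentials. Only $O(t^{-\dn/2})$ cells are needed. The joint convexity of $F_s(y)$ in $(s,y)$ yields a Poincar\'e inequality on each cell, with constant $t/\eta$. Scale $t$ then contributes $(t^{1-\dn/2}/(\eta n))^{1/2}$ to $\zeta$, and for $\dn\ge3$ the finest scale dominates.

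\section{Conclusion and Discussion}
For a bounded source and a regular target of dimension $\dn\ge3$, the Sinkhorn bridge is minimax optimal in squared total variation when $\eps$ is small and $\tau$ is bounded away from zero. At a fixed radius and a fixed small error, $m\asymp\eps^{-\dn/2}$ source samples and $n\asymp(\eps(1-\tau))^{-\dn/2}$ target samples are necessary and sufficient, whatever the ambient dimension.

Three questions remain. Our passage from sampled to fresh starting points is specific to total variation, so we do not obtain the same rate for the relative entropy of the path measures. We have not determined the correct logarithmic factor for $\dn=2$. Finally, the proof uses the quadratic cost, and it would be interesting to treat other reference diffusions.

\begin{thebibliography}{99}\small
\bibitem[Altschuler et~al.(2017)]{altschuler} Altschuler, J., Weed, J., and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}.
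\bibitem[Arya et~al.(2017)]{arya} Arya, S., da Fonseca, G.~D., and Mount, D.~M. (2017). On the combinatorial complexity of approximating polytopes. \emph{Discrete Comput. Geom.}, 58.
\bibitem[Belomestny(2026)]{belomestny} Belomestny, D. (2026). Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152.
\bibitem[Birg\'e and Massart(1998)]{birge} Birg\'e, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4.
\bibitem[Bousquet(2002)]{bousquet} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 334.
\bibitem[Bronshtein(1976)]{bronshtein} Bronshtein, E.~M. (1976). $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17.
\bibitem[Chizat et~al.(2020)]{chizat} Chizat, L., Roussillon, P., L\'eger, F., Vialard, F.-X., and Peyr\'e, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}.
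\bibitem[Cuturi(2013)]{cuturi} Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}.
\bibitem[De~Bortoli et~al.(2021)]{debortoli} De~Bortoli, V., Thornton, J., Heng, J., and Doucet, A. (2021). Diffusion Schr\"odinger bridge with applications to score-based generative modeling. \emph{NeurIPS}.
\bibitem[Delalande(2022)]{delalande} Delalande, A. (2022). Nearly tight convergence bounds for semi-discrete entropic optimal transport. \emph{AISTATS}.
\bibitem[Dvurechensky et~al.(2018)]{dvurechensky} Dvurechensky, P., Gasnikov, A., and Kroshnin, A. (2018). Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. \emph{ICML}.
\bibitem[Ewald et~al.(1970)]{ewald} Ewald, G., Larman, D.~G., and Rogers, C.~A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 17.
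\bibitem[Goldfeld et~al.(2020)]{goldfeld} Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory}, 66.
\bibitem[Gonzalez and Mena(2026)]{gonzalezmena} Gonzalez, T. and Mena, G. (2026). Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647.
\bibitem[Gonz\'alez-Sanz et~al.(2026)]{gns} Gonz\'alez-Sanz, A., Nutz, M., and Stromme, A.~J. (2026). Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.
\bibitem[Groppe and Hundrieser(2024)]{groppe} Groppe, M. and Hundrieser, S. (2024). Lower complexity adaptation for empirical entropic optimal transport. \emph{J. Mach. Learn. Res.}, 25.
\bibitem[Kato and Wang(2026)]{kato} Kato, K. and Wang, B. (2026). Stability of entropic maps with statistical applications. arXiv:2612.46993.
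\bibitem[Klartag(2006)]{klartag} Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. \emph{Geom. Funct. Anal.}, 16.
\bibitem[L\'eonard(2014)]{leonard} L\'eonard, C. (2014). A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.}, 34.
\bibitem[Leung et~al.(2026)]{leung} Leung, P.~K., Okada, R., and Wong, S.~L.-H. (2026). Minimax estimation in entropic optimal transport. arXiv:2612.36049.
\bibitem[Lov\'asz and Vempala(2007)]{lovasz} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30.
\bibitem[Maeda et~al.(2025)]{maeda} Maeda, I., Yao, R., and Nitanda, A. (2025). Statistical analysis of the Sinkhorn iterations for two-sample Schr\"odinger bridge estimation. arXiv:2510.22560.
\bibitem[Maurer(2016)]{maurer} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{ALT}.
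\bibitem[Nutz(2021)]{nutz} Nutz, M. (2021). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.
\bibitem[Pooladian and Niles-Weed(2024)]{pooladian} Pooladian, A.-A. and Niles-Weed, J. (2024). Plug-in estimation of Schr\"odinger bridges. arXiv:2408.11686.
\bibitem[Rigollet and Stromme(2025)]{rigollet} Rigollet, P. and Stromme, A.~J. (2025). On the sample complexity of entropic optimal transport. \emph{Ann. Statist.}, 53.
\bibitem[Stromme(2023)]{stromme} Stromme, A.~J. (2023). Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\appendix
\part*{\Large Appendix}

\section{Omitted Proofs}

The case $\tau=0$ is trivial, so let $\tau>0$. Put
\[
\eta=\frac{\eps}{R\vee\eps},\qquad N=\eta^{-\dn/2},\qquad \sigma^2=\frac{\eps(1-\tau)}\tau .
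\]
Let $\gamma_\sigma$ denote both the law $\mathcal N(0,\sigma^2I_d)$ and its density. Let $\cC$ be the class of convex $1$-Lipschitz functions on $\R^d$. Under Assumption~\ref{ass:target}, the set $M=\supp\nu=\bigcup_i\chi_i(D_i)$ has diameter at most $2A^2$.

In a mixture of Brownian bridges with endpoints $(X,Y)$, the position at time $\tau$ is $(1-\tau)X+\tau W$. Here $W=Y+\sigma Z$, and $Z$ is an independent standard Gaussian vector. Given $(X,W)$, the path on $[0,\tau]$ is a Brownian bridge whose law does not depend on $Y$. Hence two mixtures $P,P'$ with endpoint laws $\mu(dx)Q(x,dy)$ and $\mu(dx)Q'(x,dy)$ satisfy
\begin{equation}\label{eq:reduction}
\TV(P^{[0,\tau]},P'^{[0,\tau]})=\int\TV\big(Q(x,\cdot)*\gamma_\sigma,\,Q'(x,\cdot)*\gamma_\sigma\big)\,\mu(dx).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We relabel each source point $x$ as $x/(R\vee\eps)$. Then $\mu$ is supported in the unit ball, and the factor $e^{\ip xy/\eps}$ becomes $e^{\ip xy/\eta}$. Let $p$, $p'$ and $\hat p$ be the EOT densities for $(\mu,\nu)$, $(\mu_m,\nu)$ and $(\mu_m,\nu_n)$, each with respect to the product of its marginals. By \eqref{eq:system},
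\[
p(x,y)=e^{(\ip xy-\varphi(x)-\psi(y))/\eta},\qquad
\psi(y)=\eta\log\int e^{(\ip xy-\varphi(x))/\eta}\mu(dx),
\]
for a continuous function $\varphi$. In particular $\psi\in\cC$. The densities $p'$ and $\hat p$ have the same form, with potentials $(\varphi',\psi')$ and $(\hat\varphi,\hat\psi)$ and with $\mu_m$ in place of $\mu$. For $\psi_0,\psi_1\in\cC$, define the Markov kernel and the distance
\[
Q_{\psi_0}(x,dy)\propto e^{(\ip xy-\psi_0(y))/\eta}\nu_n(dy),\qquad
\Delta_{\psi_0,\psi_1}(x)=\TV\big(Q_{\psi_0}(x,\cdot),Q_{\psi_1}(x,\cdot)\big).
\]
By \eqref{eq:endpoints}, the endpoint kernel of $P^*_{m,n}$ is $Q_{\hat\psi}$. That of $P^*_{\infty,\infty}$ is $p(x,y)\nu(dy)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Convolution contracts total variation. Hence \eqref{eq:reduction} gives
\begin{equation}\label{eq:split}
\TV(\Ptrue,\Pemp)\le E_1+\mu(\Delta_{\psi,\hat\psi}),\qquad
E_1=\int\TV\big((p(x,\cdot)\nu)*\gamma_\sigma,\,Q_\psi(x,\cdot)*\gamma_\sigma\big)\mu(dx).
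\end{equation}
We use the following fact for both terms. If $P$ is a probability measure and $P'$ is a positive measure of mass $a\in(0,\infty)$, then $\|P'-P'/a\|_1=|a-1|\le\|P-P'\|_1$. Thus
\begin{equation}\label{eq:normalize}
\TV(P,P'/a)\le\|P-P'\|_1 .
\end{equation}

For the first term, put $q_y(x,w)=p(x,y)\gamma_\sigma(w-y)$ and $\bar q=\int q_y\,\nu(dy)$. These are probability densities with respect to $\mu(dx)\,dw$. By \eqref{eq:normalize}, $E_1\le\iint|\frac1n\sum_jq_{Y_j}-\bar q|\,d\mu\,dw$. The Cauchy--Schwarz inequality, independence and Lemma~\ref{lem:chi} give
\begin{equation}\label{eq:E1}
\E E_1^2\le\frac1n\iiint\frac{q_y^2}{\bar q}\,d\mu\,dw\,\nu(dy)\lesssim\frac{N+\sigma^{-\dn}}n .
\end{equation}

For the second term, note that $Q_{\hat\psi}(X_i,\cdot)=\hat p(X_i,\cdot)\nu_n$, while $Q_\psi(X_i,\cdot)$ is the normalization of $p(X_i,\cdot)\nu_n$. Lemma~\ref{lem:out} and \eqref{eq:normalize} give
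\[
\mu(\Delta_{\psi,\hat\psi})\le12\,\mu_m(\Delta_{\psi,\hat\psi})+\zeta'\le12\,(\mu_m\otimes\nu_n)(|p-\hat p|)+\zeta' .
\]
By Lemmas~\ref{lem:in} and~\ref{lem:out}, the right-hand side has second moment $\lesssim N(1/m+1/n)$. Together with \eqref{eq:split} and \eqref{eq:E1}, this proves the theorem.
\end{proof}

\begin{lemma}[Error on the sample]\label{lem:in}
We have $\E\big[\{(\mu_m\otimes\nu_n)(|p-\hat p|)\}^2\big]\lesssim N(1/m+1/n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: replacing $\mu$ by $\mu_m$.}
Let $\bar p(y)=\mu_m(p(\cdot,y))$. Then $\nu(\bar p)=1$ and $\E\bar p(y)=1$. By Lemma~\ref{lem:chi},
\begin{equation}\label{eq:pbar}
\E\,\nu\big((\bar p-1)^2\big)\le\frac{(\mu\otimes\nu)(p^2)}m\lesssim\frac Nm .
\end{equation}
In \eqref{eq:family}, take $\beta=e^{-\varphi/\eta}\mu_m$ and $u=(\varphi-\varphi')/\eta$. Then
\[
P_0^y=\frac{p(\cdot,y)}{\bar p(y)}\,\mu_m,\qquad P_1^y=p'(\cdot,y)\,\mu_m,\qquad p'(x,y)=\frac{p(x,y)}{\bar p(y)}\,e^{u(x)+v(y)} .
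\]
The marginal constraints for $p'$ imply
\[
\mathcal D:=\int H(P_1^y\|P_0^y)\,\nu(dy)=\mu_m(u)+\nu(v).
\]
Both $p(X_i,\cdot)\nu$ and $p'(X_i,\cdot)\nu$ are probability measures. Jensen's inequality therefore gives $u(X_i)+\int(v-\log\bar p)\,p(X_i,\cdot)\,d\nu\le0$. Averaging over $i$ and using $\log\bar p\le\bar p-1$, we find
\begin{equation}\label{eq:basicA}
\mathcal D\le\nu\big((1-\bar p)v\big)+\nu(\bar p\log\bar p)\le\nu\big((1-\bar p)v\big)+\nu\big((\bar p-1)^2\big).
\end{equation}

Given $\mathbf X=(X_1,\dots,X_m)$, draw independent auxiliary points $Y_i'\sim p(X_i,\cdot)\nu$, and let $\nu_m'$ be their empirical measure. Unconditionally these points are i.i.d.\ with law $\nu$, and $\E[\nu'_m\mid\mathbf X]=\bar p\,\nu$. Let $\zeta$ be given by Proposition~\ref{prop:local} for this sample, so that $\E\zeta^2\lesssim N/m$. The function $v$ and the number $\mathcal D$ depend only on $\mathbf X$, and $\nu(\Gamma)\le\mathcal D$ by \eqref{eq:GammaKL}. Hence
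\[
\nu\big((1-\bar p)v\big)=\E[(\nu-\nu_m')(v)\mid\mathbf X]\le\E[\zeta\sqrt{\mathcal D}+\zeta^2\mid\mathbf X]\le\tfrac12\mathcal D+\tfrac32\E[\zeta^2\mid\mathbf X].
\]
Since $\mathcal D$ is finite, \eqref{eq:pbar} and \eqref{eq:basicA} yield $\E\mathcal D\lesssim N/m$.

Now let $h(y)=\mu_m(|p(\cdot,y)-p'(\cdot,y)|)\le|\bar p(y)-1|+\|P_0^y-P_1^y\|_1$. This function depends only on $\mathbf X$. By independence of the samples and Pinsker's inequality,
\begin{equation}\label{eq:stepA}
\E[\nu_n(h)^2]\le\E\,\nu(h^2)\le2\,\E\,\nu\big((\bar p-1)^2\big)+4\,\E\mathcal D\lesssim N/m .
\end{equation}

\emph{Step 2: replacing $\nu$ by $\nu_n$.}
This time take $\beta=e^{-\varphi'/\eta}\mu_m$ and $u=(\varphi'-\hat\varphi)/\eta$. Then $P_0^y=p'(\cdot,y)\mu_m$ and $P_1^y=\hat p(\cdot,y)\mu_m$. The marginal constraints for $\hat p$ and $p'$ give
\[
\mathcal D_1:=\int H(P_1^y\|P_0^y)\,\nu_n(dy)=\mu_m(u)+\nu_n(v),\qquad
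\mathcal D_0:=\int H(P_0^y\|P_1^y)\,\nu(dy)=-\mu_m(u)-\nu(v).
\]
We apply Proposition~\ref{prop:local} to $Y_1,\dots,Y_n$. It is uniform in $(\beta,u)$, so these may depend on the data. Since $\nu(\Gamma)\le\mathcal D_0$,
\[
\mathcal D_1+\mathcal D_0=(\nu_n-\nu)(v)\le\zeta\sqrt{\mathcal D_0}+\zeta^2\le\mathcal D_0+\tfrac54\zeta^2 .
\]
Thus $\E\mathcal D_1\lesssim N/n$. Pinsker's inequality gives $\{(\mu_m\otimes\nu_n)(|p'-\hat p|)\}^2\le2\mathcal D_1$. Combining this with \eqref{eq:stepA} finishes the proof.
\end{proof}

\begin{lemma}[Fresh starting points]\label{lem:out}
There is a random variable $\zeta'\ge0$ with $\E\zeta'^2\lesssim N/m$ such that
\[
\mu(\Delta_{\psi_0,\psi_1})\le12\,\mu_m(\Delta_{\psi_0,\psi_1})+\zeta'\qquad\text{for all }\psi_0,\psi_1\in\cC .
\]
\end{lemma}

\begin{proof}
We condition on $\nu_n$; all bounds will be uniform in it. Since $\nu_n$ has finite support, the classes below are continuously parametrized by subsets of Euclidean spaces, so their suprema are measurable.

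\emph{Step 1: a Rademacher bound.}
Let $\varsigma_i$ be independent random signs, and put $\mathfrak R(\cG)=\E\sup_{g\in\cG}\frac1m\sum_i\varsigma_ig(X_i)$. Write $Qw(x)=\int w(y)Q(x,dy)$. We claim that
\begin{equation}\label{eq:rad}
\mathfrak R(\cG)\lesssim\sqrt{N/m}\qquad\text{for }\ \cG=\{Q_{\psi_1}w:\ \psi_1\in\cC,\ |w|\le1\}.
\end{equation}
First fix $\psi_0\in\cC$. Write $Q_{\psi_0}(x,dy)=q(x,y)\nu_n(dy)$ and $\cG_0=\{Q_{\psi_0}w:|w|\le1\}$. By the Cauchy--Schwarz inequality,
\[
\mathfrak R(\cG_0)=\E\int\Big|\frac1m\sum_i\varsigma_iq(X_i,y)\Big|\nu_n(dy)
\le\int\sqrt{\frac{\mu(q(\cdot,y)^2)}m}\,\nu_n(dy)
\le\left(\frac1m\int\frac{\mu(q(\cdot,y)^2)}{\mu(q(\cdot,y))}\nu_n(dy)\right)^{1/2}.
\]
Under $\mu(dx)Q_{\psi_0}(x,dy)$, the conditional law of $x$ given $y$ has the form required in Lemma~\ref{lem:chi}. Apply that lemma with $\rho(dy)=\mu(q(\cdot,y))\nu_n(dy)$. It bounds the last integral by $CN$.

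Next consider the $\psi_1$ that equal $\psi_0+\eta h$ plus a constant on $M$, with $|h|\le1$. For these,
\[
Q_{\psi_1}w=Q_{\psi_0}(we^{-h})\big/Q_{\psi_0}(e^{-h}).
\]
The numerator and the denominator belong to $e\cdot\cG_0$, and the ratio is Lipschitz on $[-e,e]\times[1/e,e]$. By the contraction inequality (T4) of Appendix~\ref{app:tech}, this subclass of $\cG$ has Rademacher complexity $\lesssim\sqrt{N/m}$.

By Lemma~\ref{lem:cover}(b), at most $e^{CN}$ such subclasses cover $\cG$. The supremum over one subclass changes by at most $2/m$ when one pair $(X_i,\varsigma_i)$ changes. It is therefore sub-Gaussian about its mean, with variance proxy $1/m$. The maximal inequality for sub-Gaussian variables now gives \eqref{eq:rad}.

\emph{Step 2: a smooth substitute for total variation.}
Fix $\psi_0,\psi_1\in\cC$. Put $V=(\psi_0-\psi_1)/\eta$ and $S=(Q_{\psi_0}+Q_{\psi_1})/2$. For independent $Y,Y'\sim S(x,\cdot)$, define
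\[
G(x)=\E\big[1-e^{-|V(Y)-V(Y')|}\big].
\]
The log-likelihood ratio $\ell=\log(dQ_{\psi_1}(x,\cdot)/dQ_{\psi_0}(x,\cdot))$ equals $V$ plus a constant. It satisfies
\[
\E\tanh(\ell(Y)/2)=0,\qquad \E|\tanh(\ell(Y)/2)|=\Delta_{\psi_0,\psi_1}(x).
\]
Jensen's inequality and the bound $2\wedge(r/2)\le3(1-e^{-r})$ for $r\ge0$ give
\[
\Delta_{\psi_0,\psi_1}(x)\le\E|\tanh(\ell(Y)/2)-\tanh(\ell(Y')/2)|\le3G(x).
\]
Conversely, $r\mapsto1-e^{-r}$ is increasing, subadditive and at most $2\tanh(r/2)$ on $[0,\infty)$. This gives $G(x)\le4\Delta_{\psi_0,\psi_1}(x)$.

\emph{Step 3: uniform deviation.}
A standard Cauchy variable $\omega$ satisfies $\E\cos(\omega r)=e^{-|r|}$. Therefore
\[
G=1-\E_\omega\big[(S\cos(\omega V))^2+(S\sin(\omega V))^2\big].
\]
It follows that $(\mu-\mu_m)(G)\le2U$, where
\[
U=\sup_{g_0,g_1\in\cG}(\mu_m-\mu)\big((g_0+g_1)^2/4\big)\ge0 .
\]
Symmetrization, contraction and \eqref{eq:rad} give $\E U\lesssim\sqrt{N/m}$. Bounded differences give $\operatorname{Var}U\le1/m$. By Step~2,
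\[
\mu(\Delta_{\psi_0,\psi_1})\le3\mu(G)\le3\mu_m(G)+6U\le12\mu_m(\Delta_{\psi_0,\psi_1})+6U .
\]
Take $\zeta'=6U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In this proof the source is not rescaled, and constants may depend on $M$. We prove the bounds for $m$ and for $n$ separately. This suffices, because a maximum is at least half the sum. The pair $(X,W)$ is a function of the path on $[0,\tau]$, so it is enough to bound the error in its law from below. Note that $\sigma=\kappa_2^{-1/2}$.

We use two standard facts. First, for $J\ge32$ there is a set $\mathcal W\subset\{-1,1\}^J$ with at least $2^{J/8}$ elements and pairwise Hamming distances at least $J/8$. Suppose that models indexed by $\mathcal W$ have pairwise sample divergences at most $(J\log2)/32$, and parameters that are $r$-separated in a pseudometric. By Fano's inequality, every estimator then has worst-case squared risk at least $r^2/8$ \citep[Chapter~2]{tsybakov}.

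Second, let $K$ be a kernel on a finite input set. Suppose that some decoder recovers $x$ from a draw of $K(x,\cdot)$ with error probability $\mathrm{err}(x)$. Then every signed measure $\xi$ on the input set satisfies
\begin{equation}\label{eq:decode}
\|\xi K\|_1\ge\sum_x|\xi(x)|\,(1-2\,\mathrm{err}(x)).
\end{equation}
Indeed, the image of $K(x,\cdot)$ under the decoder is within $2\,\mathrm{err}(x)$ of $\delta_x$ in $\|\cdot\|_1$.

\emph{Step 1: the target sample.}
Take $\mu=\delta_0$, so that we must estimate the law $\nu*\gamma_\sigma$ of $W$. Let $E$ be the tangent space at a point of $M$, and let $\Pi_E$ be the orthogonal projection onto it. Choose a patch $O\subset M$ that $\Pi_E$ maps diffeomorphically, with bounded distortion, onto a ball. Fix $L>2$ such that a standard Gaussian vector in $E$ has norm less than $L/2-1$ with probability at least $3/4$.

If $C_M$ is large, this ball contains $2J$ balls $B(e_j,\sigma)$ with $L\sigma$-separated centers, where $J\ge32$ and $J\asymp\sigma^{-\dn}$. Rescaling a bump function gives smooth probability densities $b_j$ with respect to $\nu_0$, supported in $O\cap\Pi_E^{-1}B(e_j,\sigma)$. They satisfy $b_j\le C_1J$ and have Lipschitz constants $\lesssim J/\sigma$. For $\omega\in\mathcal W$ and $0<\alpha\le1/C_1$, put
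\[
\nu_\omega=\Big(1+\frac\alpha{2J}\sum_{j=1}^J\omega_j(b_j-b_{J+j})\Big)\nu_0 .
\]
Then $(\delta_0,\nu_\omega)\in\mathcal M$. Bounding by the $\chi^2$-divergence gives $H(\nu_\omega\|\nu_{\omega'})\le4C_1\alpha^2$.

If $Y\sim b_j\nu_0$, the center nearest to $\Pi_EW$ is $e_j$ with probability at least $3/4$. By \eqref{eq:decode}, $\|(\nu_\omega-\nu_{\omega'})*\gamma_\sigma\|_1\ge\alpha/8$ for distinct $\omega,\omega'\in\mathcal W$. Fano's inequality with $\alpha^2=c(1\wedge J/n)$ gives a lower bound of order $1\wedge\kappa_2^{\dn/2}/n$. The densities have Lipschitz constants $\lesssim\alpha/\sigma$, which justifies the comment after the theorem.

\emph{Step 2: a separated source can be decoded from $W$.}
From now on $\nu=\nu_0$. Let $E$ be a uniformly random $\dn$-dimensional linear subspace. For each $y\in M$, the restriction of $\Pi_E$ to the tangent space at $y$ is almost surely invertible. By Fubini's theorem, we can fix $E$ such that $\Pi_E|_M$ is a local diffeomorphism at $\nu_0$-almost every point. The image of $\nu_0$ then has a density $\varrho$ on $E$, supported in a ball $B_0$. Put $\delta=1/128$, and choose $C_2$ with $\int(\varrho-C_2)_+\le\delta$.

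Let $\mu$ be any probability measure on an $h$-separated subset of $E\cap B(0,R)$. Under the EOT plan, the law of $X$ given $Y$ is proportional to $e^{\ip x{z}/\eps}\beta(dx)$, where $z=\Pi_EY$ and $\beta$ is a finite measure on $\supp\mu$. The function $\psi(z)=\eps\log\int e^{\ip xz/\eps}\beta(dx)$ is convex and $R$-Lipschitz on $E$. The conditional mean of $X$ is $\nabla\psi(z)$, and its conditional covariance is $\eps\nabla^2\psi(z)$. By the divergence theorem, $\int\operatorname{tr}\nabla^2\psi\lesssim R$ over every translate of $B_0$. Since $\nabla^2\psi$ is positive semidefinite, it follows that for all $w\in E$,
\[
\int_{B_0}\E\big[|X-\nabla\psi(z)|\,\big|\,z\big]\,dz\lesssim\sqrt{\eps R},\qquad
\int_{B_0}|\nabla\psi(z+w)-\nabla\psi(z)|\,dz\lesssim R|w| .
\]
Decode $X$ as the support point nearest to $\nabla\psi(\Pi_EW)$. An error requires $|X-\nabla\psi(\Pi_EW)|\ge h/2$. Use $\varrho\le(\varrho-C_2)_++C_2\mathbf 1_{B_0}$, and apply Markov's inequality to the second part. The error probability is at most
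\[
\delta+C(\sqrt{\eps R}+\sigma R)/h\le\delta+2CR(\kappa_1\wedge\kappa_2)^{-1/2}/h .
\]
This is at most $2\delta$ for $h=C_3R(\kappa_1\wedge\kappa_2)^{-1/2}$ with $C_3$ large.

\emph{Step 3: the source sample.}
If $C_M$ is large, $E\cap B(0,R)$ contains $h$-separated points $x_1,\dots,x_{2J}$ with $J\ge32$ and $J\gtrsim(\kappa_1\wedge\kappa_2)^{\dn/2}$. Let $\mu_0$ be uniform on them. For $\omega\in\mathcal W$ and $0<\alpha\le1/2$, put
\[
\mu_\omega=\mu_0+\frac\alpha{2J}\sum_{j=1}^J\omega_j(\delta_{x_j}-\delta_{x_{J+j}}).
\]
Then $\frac12\mu_0\le\mu_\omega\le\frac32\mu_0$ and $H(\mu_\omega\|\mu_{\omega'})\le8\alpha^2$.

Let $K_\omega(x,\cdot)$ be the law of $W$ given $X=x$ under the bridge from $\mu_\omega$ to $\nu_0$. By Step~2, it has a decoder with $\sum_x\mathrm{err}(x)\le8\delta J$. For $\omega'\ne\omega$, the measure $\xi=\mu_\omega-\mu_{\omega'}$ satisfies $|\xi(x)|\le\alpha/J$ and $\|\xi\|_1\ge\alpha/4$. Hence \eqref{eq:decode} gives
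\[
\|\xi K_\omega\|_1\ge\alpha/4-16\delta\alpha=\alpha/8 .
\]
All these bridges have the same target, so $\mu_\omega K_\omega=\nu_0*\gamma_\sigma=\mu_{\omega'}K_{\omega'}$. Thus $\xi K_\omega=\mu_{\omega'}(K_{\omega'}-K_\omega)$. The kernels $K_\omega$ are therefore $\alpha/24$-separated in the pseudometric $\int\TV(K(x,\cdot),K'(x,\cdot))\mu_0(dx)$.

Under $\mu_\omega$, the total variation error of an estimator is at least half the distance between $K_\omega$ and the kernel that the estimator induces for $W$. Fano's inequality with $\alpha^2=c(1\wedge J/m)$ gives a lower bound of order $1\wedge(\kappa_1\wedge\kappa_2)^{\dn/2}/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iter}}

\begin{proof}
We return to the notation of Appendix~\ref{app:upper}. For $k\ge1$, the potential $g^{(k)}_{m,n}$ is given by the second formula in \eqref{eq:system}, with $\mu_m$ in place of $\mu$. So the endpoint kernel of $P^k_{m,n}$ is $Q_{\psi^{(k)}}$ for some $\psi^{(k)}\in\cC$. Let $\pi_k=\mu_m(dx)Q_{\psi^{(k)}}(x,dy)$, and let $\nu^{(k)}$ be its second marginal. Let $\hat\pi$ be the empirical EOT plan, and put $\delta_k=H(\hat\pi\|\pi_k)$.

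The next half-step multiplies $\pi_k$ by $d\nu_n/d\nu^{(k)}$. This decreases $H(\hat\pi\|\cdot)$ by $H(\nu_n\|\nu^{(k)})$. The following half-step produces $\pi_{k+1}$, and likewise does not increase $H(\hat\pi\|\cdot)$. By Pinsker's inequality,
\[
\delta_k-\delta_{k+1}\ge2\,\TV^2(\nu_n,\nu^{(k)}).
\]
The plans $\hat\pi$ and $\pi_k$ have the same first marginal, and $(\psi^{(k)}-\hat\psi)/\eta$ oscillates by at most $\Lambda=4A^2/\eta$ on $M$. Hence
\[
\delta_k\le H(\hat\pi\|\pi_k)+H(\pi_k\|\hat\pi)=(\nu_n-\nu^{(k)})\big((\psi^{(k)}-\hat\psi)/\eta\big)\le\Lambda\,\TV(\nu_n,\nu^{(k)}).
\]
Thus $a_k=2\delta_k/\Lambda^2$ satisfies $0\le a_{k+1}\le a_k(1-a_k)$, which implies $a_k\le1/k$. Another use of Pinsker's inequality gives $\mu_m(\Delta_{\hat\psi,\psi^{(k)}})^2\le\Lambda^2/(4k)$.

The decomposition \eqref{eq:split} holds for $P^k_{m,n}$ with $\psi^{(k)}$ in place of $\hat\psi$. By Lemma~\ref{lem:out},
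\[
\mu(\Delta_{\psi,\psi^{(k)}})\le12\,\mu_m(\Delta_{\psi,\hat\psi})+12\,\mu_m(\Delta_{\hat\psi,\psi^{(k)}})+\zeta' .
\]
All remaining terms were bounded in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

\begin{proof}
\emph{Step 1: lifting to the charts.}
Let $\Xi$ be the disjoint union of the $D_i$, and let $\chi:\Xi\to\R^d$ equal $\chi_i$ on $D_i$. Let $\lambda$ be the measure on $\Xi$ with Lebesgue density $(d\nu/d\sum_i\rho_i)\circ\chi$. This density lies in $[1/A,A]$, and $\chi$ maps $\lambda$ to $\nu$. After extending the probability space, we may write $Y_j=\chi(Z_j)$ with $Z_j$ i.i.d.\ of law $\lambda$. Let $\lambda_n$ be their empirical measure. We regard $v$ and $\Gamma$ as functions on $\Xi$.

\emph{Step 2: approximation at dyadic scales.}
Put $t_l=2^l\eta$ and $N_l=t_l^{-\dn/2}$ for $0\le l\le L$, where $t_L\in(\frac12,1]$. Given $(\beta,u)$, define
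\begin{equation}\label{eq:psibar}
\bar\psi=\frac\eta3\Big(F_0+F_1+\int_0^1F_s\,ds\Big)\in\cC .
\end{equation}
For each $l$ and each chart, choose from Lemma~\ref{lem:cover}(a) a $t_l$-cover adapted to $\bar\psi$. Turn its cells $S_a$ into a partition by setting $C_a=S_a\setminus\bigcup_{b<a}S_b$. Let $V_l$ be the space of functions on $\Xi$ that are affine on each piece. Then $\dim V_l\lesssim N_l$, and the covers that define $V_l$ range over a deterministic list of size at most $e^{CN_l}$. Let $V_{L+1}$ be the space of constants.

We construct $v_l\in V_l$ such that
\begin{equation}\label{eq:approx}
\|v-v_l\|_\infty\lesssim2^l,\qquad \lambda\big((v-v_l)^2\big)\lesssim2^l\,\nu(\Gamma),\qquad 0\le l\le L+1 .
\end{equation}
For $1\le l\le L$, use on $C_a$ the affine function from Lemma~\ref{lem:poincare}(a). Summing over cells gives \eqref{eq:approx}, because the cells have bounded overlap.

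For $l=L+1$, Lemma~\ref{lem:poincare}(b) gives $\rho_i((v-c_i)^2)\lesssim\nu(\Gamma)/\eta$, where $c_i$ is the mean of $v$ over $D_i$. If $i$ and $j$ are adjacent in Assumption~\ref{ass:target}(c), integration against $\rho_i\wedge\rho_j$ gives $(c_i-c_j)^2\lesssim\nu(\Gamma)/\eta$. By connectedness, $\nu((v-c_1)^2)\lesssim\nu(\Gamma)/\eta$. Moreover, $v$ oscillates by at most $4A^2/\eta$ on $M$. Since $1/\eta<2^{L+1}$, we can take $v_{L+1}=c_1$.

For $l=0$, use on $C_a$ the affine function from Lemma~\ref{lem:fine}. Then $v-v_0=\ip{T_a}{\Phi_a}$ on $C_a$, with $|\Phi_a|\le1$ and $|T_a|^2\lesssim1\wedge\min_{S_a}\Gamma$. This gives \eqref{eq:approx}. Omitting pieces of measure zero, we can also write
\begin{equation}\label{eq:features}
v-v_0=\ip T\Phi,\qquad \Phi=\bigoplus_a\frac{\mathbf 1_{C_a}\Phi_a}{\sqrt{\lambda(C_a)}},\qquad T=\bigoplus_a\sqrt{\lambda(C_a)}\,T_a,\qquad |T|^2\lesssim\nu(\Gamma).
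\end{equation}
The map $\Phi$ depends only on the covers at level $0$. It satisfies the hypotheses of Lemma~\ref{lem:conc} with $J\lesssim N_0=N$.

\emph{Step 3: chaining.}
Fix an integer $x\ge1$. Apply Lemma~\ref{lem:conc} to an $L^2(\lambda)$-orthonormal basis of every possible space $V_l+V_{l+1}$, with confidence parameter $(C+x)N_l$. Apply it also to every possible map $\Phi$ in \eqref{eq:features}, with parameter $(C+x)N_0$. We have $N_l\ge2^{(L-l)/2}$. So for $C$ large, the probability that any of these bounds fails is at most $2\sum_le^{-xN_l}\lesssim e^{-x}$.

Suppose that none fails. Write
\[
v=(v-v_0)+\sum_{l=0}^L(v_l-v_{l+1})+v_{L+1},
\]
where the last term is constant. By \eqref{eq:approx} and \eqref{eq:features}, for all $(\beta,u)$,
\[
|(\nu_n-\nu)(v)|\lesssim\sum_{l=0}^L\big(r_l\sqrt{\nu(\Gamma)}+r_l^2\big),\qquad r_l^2=\frac{x\,2^lN_l}n .
\]
Since $\dn\ge3$,
\begin{equation}\label{eq:series}
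\sum_{l=0}^Lr_l=\sqrt{\frac{xN}n}\,\sum_{l=0}^L2^{-l(\dn-2)/4}\lesssim\sqrt{\frac{xN}n},
\end{equation}
and $\sum_lr_l^2\le(\sum_lr_l)^2$. Let $x_*$ be the least integer $x\ge1$ for which no bound fails. Then $\mathbb P(x_*>x)\lesssim e^{-x}$, so $\E x_*\lesssim1$. The variable $\zeta=C\sqrt{x_*N/n}$ has the required properties.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

We use four published results.
\begin{itemize}
\item[(T1)] The convex functions on $[-2,2]^{\dn}$ that are bounded by $L$ and $L$-Lipschitz admit, for $t\in(0,1]$, a supremum-norm $t$-net of size at most $\exp(C_{\dn,L}\,t^{-\dn/2})$ \citep{bronshtein}.
\item[(T2)] On $B(0,1/9)$, a log-concave density on $\R^{\dn}$ with mean zero and identity covariance lies between two positive constants that depend only on $\dn$ \citep[Theorem~5.14]{lovasz}.
\item[(T3)] Let $U=\sup_f|(\lambda_n-\lambda)(f)|$ over a countable class with $|f|\le1$ and $\lambda(f^2)\le\delta^2$. Then $U\le C(\E U+\delta\sqrt{x/n}+x/n)$ with probability at least $1-e^{-x}$, where $C$ is universal. This is Talagrand's inequality; see \citet{bousquet}.
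\item[(T4)] If $\Theta$ is $L$-Lipschitz on a subset of $\R^2$, then any class of functions $\Theta(g_1,g_2)$ with $g_1\in\cG_1$ and $g_2\in\cG_2$ has Rademacher complexity at most $\sqrt2L(\mathfrak R(\cG_1)+\mathfrak R(\cG_2))$ \citep{maurer}.
\end{itemize}

\subsection{Cells adapted to a convex potential}

Fix one chart $(D,\chi)=(D_i,\chi_i)$. For $\psi\in\cC$, put $\psi^\sharp(z)=\psi(\chi(z))+\frac A2|z|^2$. This function is convex. Indeed, $\psi$ is a supremum of affine functions with slopes $|x|\le1$, and each $\ip x{\chi(z)}+\frac A2|z|^2$ is convex.

Call a function \emph{$T$-flat} on a set if its oscillation there is at most $T$ after subtracting some linear function. We use the following observation:
\begin{equation}\label{eq:sandwich}
\text{if $f_1,f_2$ are convex and $f_1+f_2$ is $T$-flat on a convex body, then so is $f_1$.}
\end{equation}
To see it, subtract an affine function from $f_2$ so that $0\le f_1+f_2\le T$ on the body. The separation theorem gives an affine $\ell$ with $-f_2\le\ell\le f_1$ there. Then $0\le f_1-\ell\le T$.

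Let $\theta\in(0,1/8]$. Its value will be fixed in Lemma~\ref{lem:fine}, in terms of $\dn$ and $A$ only. For $t\in(0,1]$, a \emph{$t$-cover} is a family of points $z_a\in D$ and origin-symmetric convex bodies $K_a\subset B(0,\sqrt t)$ with three properties:
\begin{itemize}
\item the \emph{cells} $S_a=(z_a+\theta K_a)\cap D$ cover $D$;
\item each point lies in at most $C$ cells;
\item there are at most $C_\theta\,t^{-\dn/2}$ cells.
\end{itemize}
Each cell is a convex body. The cover is \emph{adapted} to $\psi$ if $\psi^\sharp$ is $3t$-flat on every $z_a+K_a$.

\begin{lemma}\label{lem:cover}
Let $t\in(0,1]$.
\begin{enumerate}
\item[(a)] There is a list of at most $\exp(Ct^{-\dn/2})$ $t$-covers that contains a cover adapted to each $\psi\in\cC$.
\item[(b)] There is a subset of $\cC$ of size at most $\exp(Ct^{-\dn/2})$ that approximates every $\psi\in\cC$ within $t$, uniformly on $M$ and up to an additive constant.
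\end{enumerate}
\end{lemma}

\begin{proof}
Normalize the functions in $\cC$ to vanish at a fixed point of $M$. In every chart, the functions $\psi^\sharp$ are then convex, uniformly bounded and uniformly Lipschitz on $[-2,2]^{\dn}$. Apply (T1) at precision $t/2$ in each chart, and keep one member of $\cC$ for each combination of net points that occurs. This gives a subset of $\cC$ of the stated size that approximates every $\psi^\sharp$ within $t$ on $[-2,2]^{\dn}$, in all charts at once. Part (b) follows.

For (a), it now suffices to construct, for a given $\psi\in\cC$, a $t$-cover such that $\psi^\sharp$ is $t$-flat on every $z_a+K_a$. Put $\Psi=\psi^\sharp+\frac12|z|^2$ and
\[
K(z)=\{h:\ \Psi(z+h)+\Psi(z-h)-2\Psi(z)\le t\}.
\]
This is a symmetric convex body in $B(0,\sqrt t)$. After subtracting a supporting affine function at $z$, the function $\Psi$ is nonnegative everywhere and at most $t$ on $z+K(z)$. By \eqref{eq:sandwich}, $\psi^\sharp$ is $t$-flat on $z+K(z)$.

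\emph{Step 1: engulfing.}
Let $z'\in z+\frac12K(z)$ and $h\in\frac12K(z)$. The second difference of $\Psi$ at $z'$ with step $h$ is at most $2t$. By convexity in $h$, we get $\frac14K(z)\subset K(z')$. If $z'\in z+\frac18K(z)$, it follows that $z\in z'+\frac12K(z')$, so the roles of $z$ and $z'$ can be exchanged. Thus
\begin{equation}\label{eq:engulf}
z'\in z+\tfrac18K(z)\quad\Longrightarrow\quad\tfrac14K(z)\subset K(z')\subset4K(z).
\end{equation}

\emph{Step 2: a volume bound.}
For $x\in\R^{\dn}$, consider the log-concave probability density proportional to $w\mapsto e^{(\ip xw-\Psi(w))/t}$. Let $\mathfrak m(x)$ be its mean and $\Sigma(x)$ its covariance. The map $\mathfrak m$ has the positive definite Jacobian $\Sigma/t$. Integration by parts shows that $\nabla\Psi$ has mean $x$, so $|x-(A+1)\mathfrak m(x)|\le A$. Hence $\mathfrak m$ is a diffeomorphism of $\R^{\dn}$, and $\mathfrak m^{-1}(B(0,2))\subset B(0,3A+2)$.

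By (T2), the second difference of $\Psi$ at $\mathfrak m(x)$ is at most $Ct$ for steps in $\Sigma(x)^{1/2}B(0,1/9)$. By convexity, $\vol K(\mathfrak m(x))\gtrsim\det\Sigma(x)^{1/2}$. The Cauchy--Schwarz inequality and the substitution $z=\mathfrak m(x)$ give
\begin{equation}\label{eq:volume}
\int_{B(0,2)}\frac{dz}{\vol K(z)}\lesssim\left(\int_{B(0,2)}\frac{dz}{\det\Sigma(\mathfrak m^{-1}(z))}\right)^{1/2}
=\Big(t^{-\dn}\vol\mathfrak m^{-1}(B(0,2))\Big)^{1/2}\lesssim t^{-\dn/2}.
\end{equation}

\emph{Step 3: packing.}
Put $\theta'=\theta/17$. Consider families of points $z_a\in D$ for which the sets $z_a+\theta'K_a$ are disjoint, where $K_a=K(z_a)$. By \eqref{eq:engulf}, each such set contributes at least $(\theta'/4)^{\dn}$ to the left-hand side of \eqref{eq:volume}. So every such family has at most $C_\theta t^{-\dn/2}$ members. Take a maximal one.

For $z\in D$, the set $z+\theta'K(z)$ meets some $z_a+\theta'K_a$. Applying \eqref{eq:engulf} twice gives $K(z)\subset16K_a$. Hence $z\in z_a+\theta K_a$, and the cells cover $D$.

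Finally, if $z\in S_a$, then $z_a+\theta'K_a$ lies in $z+8\theta K(z)$ and has volume at least $(\theta'/4)^{\dn}\vol K(z)$. By disjointness, $z$ lies in at most $(32\cdot17)^{\dn}$ cells.
\end{proof}

For probability measures $K_y$ and a mixing law $\rho$, write $\bar K=\int K_y\,\rho(dy)$ and
\[
I(\rho,K)=\iint(dK_y/d\bar K)^2\,d\bar K\,\rho(dy).
\]
The next lemma sharpens, for the quadratic cost, the covering bound of \citet[Lemma~16]{stromme}.

\begin{lemma}\label{lem:chi}
Let $\beta$ be a nonzero finite positive measure on the unit ball of $\R^d$, and let $P^y(dx)\propto e^{\ip xy/\eta}\beta(dx)$. Every probability measure $\rho$ on $M$ satisfies
\[
I\big(\rho,(P^y)_y\big)\lesssim\eta^{-\dn/2},\qquad I\big(\rho,(P^y\otimes\mathcal N(y,\sigma^2I_d))_y\big)\lesssim(\eta\wedge\sigma^2)^{-\dn/2}.
\]
\end{lemma}

\begin{proof}
We prove the second bound. For the first, omit the Gaussian factor and take $t=\eta$ below. Put $K_y=P^y\otimes\mathcal N(y,\sigma^2I_d)$ and $\psi(y)=\eta\log\int e^{\ip xy/\eta}\beta(dx)\in\cC$. Direct computation gives
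\begin{equation}\label{eq:pair}
\int\Big(\frac{dK_y}{dK_{y'}}\Big)^2dK_{y'}=\exp\Big(\frac{\psi(2y-y')+\psi(y')-2\psi(y)}\eta+\frac{|y-y'|^2}{\sigma^2}\Big).
\end{equation}
Let $t=\eta\wedge\sigma^2$, and take in each chart a $t$-cover adapted to $\psi$. Suppose that $y=\chi(z)$ and $y'=\chi(z')$, with $z,z'$ in the same cell $S_a$. Then $|y-y'|^2\le A^2t$ and $|2y-y'-\chi(2z-z')|\le At$. Since $2z-z'\in z_a+K_a$, flatness gives
\[
\psi(\chi(2z-z'))+\psi(y')-2\psi(y)\le\psi^\sharp(2z-z')+\psi^\sharp(z')-2\psi^\sharp(z)\le6t .
\]
So \eqref{eq:pair} is at most $e^{6+A+A^2}$.

Partition $M$ into $O(t^{-\dn/2})$ Borel sets $E_a$, each contained in the image of one cell. We have $\bar K\ge\int_{E_a}K_{y'}\rho(dy')$. If $y\in E_a$ and $\rho(E_a)>0$, convexity of $r\mapsto1/r$ gives
\[
\int(dK_y/d\bar K)^2d\bar K\le e^{6+A+A^2}/\rho(E_a).
\]
Integrate over $y\in E_a$ and sum over $a$.
\end{proof}

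\subsection{Lemmas used for Proposition~\ref{prop:local}}

Fix $(\beta,u)$ and one chart, and let $\bar\psi$ be as in \eqref{eq:psibar}. We write $v$ and $\Gamma$ for $v\circ\chi$ and $\Gamma\circ\chi$. Put
\[
f_s(z)=F_s(\chi(z))+\frac{A|z|^2}{2\eta},\qquad \bar f=f_0+f_1+\int_0^1f_s\,ds=\frac{3\bar\psi^\sharp}\eta .
\]
The function $(s,z)\mapsto f_s(z)$ is $C^2$. It is jointly convex, being the logarithm of an integral of exponentials of jointly convex functions. Consider a $t$-cover adapted to $\bar\psi$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:flat}
\bar f,\quad f_0,\quad f_1,\quad \int_0^1sf_s\,ds,\quad\int_0^1(1-s)f_s\,ds\quad\text{are $(9t/\eta)$-flat on each }z_a+K_a .
\end{equation}

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
\leavevmode
\begin{enumerate}
\item[(a)] For each cell $S$ of a $t$-cover adapted to $\bar\psi$, there is an affine function $\ell$ with
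\[
\sup_S|v-\ell|\lesssim\frac t\eta,\qquad\int_S(v-\ell)^2\lesssim\frac t\eta\int_S\Gamma .
\]
\item[(b)] The mean $c$ of $v$ over $D$ satisfies $\int_D(v-c)^2\lesssim\eta^{-1}\int_D\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a gradient bound.}
Define
\[
\tilde v=-6\int_0^1s(1-s)\,\partial_sf_s\,ds=6\int_0^1(1-2s)f_s\,ds .
\]
Since $v=-\int_0^1\partial_sf_s\,ds$, integration by parts gives $v-\tilde v=\int_0^1s(1-s)(1-2s)\,\partial_s^2f_s\,ds$. Joint convexity gives $(\partial_s\partial_hf_s)^2\le\partial_s^2f_s\cdot\partial_h^2f_s$. By the Cauchy--Schwarz inequality and $s(1-s)\le1/4$,
\begin{equation}\label{eq:gradient}
|v-\tilde v|\le\Gamma,\qquad(\partial_h\tilde v)^2\le9\,\Gamma\,\partial_h^2\bar f .
\end{equation}

\emph{Step 2: a common setting for (a) and (b).}
In case (a), let $T=t/\eta$ and let $V$ be the space of affine functions. In case (b), let $S=D$ and $T=1/\eta$, and let $V$ be the space of constants. We claim that in both cases:
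\begin{enumerate}
\item[(i)] $v$ and $\tilde v$ are within $CT$ of $V$, uniformly on $S$;
\item[(ii)] $\int_0^1\partial_h^2\bar f(z+rh)\,dr\lesssim T$ whenever $z,z+h\in S$.
\end{enumerate}
In case (b), both hold because every $f_s$ is $(2A/\eta)$-Lipschitz on $D$. In case (a), (i) follows from \eqref{eq:flat}. For (ii), note that $z+rh\in z_a+K_a$ for $-1\le r\le2$. The convex function $g(r)=\bar f(z+rh)$ therefore satisfies
\[
g'(1)-g'(0)\le g(2)-g(1)-g(0)+g(-1)\le18T .
\]

Let $\Pi$ be the orthogonal projection onto $V$ in $L^2(S)$. It is bounded in the supremum norm by a constant that depends only on $\dn$. Indeed, suppose that an affine $\ell$ attains $\max_S|\ell|$ at $z_0$. Then $|\ell|\ge\frac12\max_S|\ell|$ on $z_0+\frac14(S-z_0)$, so $\max_S\ell^2\lesssim\int_S\ell^2/\vol S$. With (i), this gives
\begin{equation}\label{eq:sup}
\sup_S|v-\Pi v|+\sup_S|\tilde v-\Pi\tilde v|\lesssim T .
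\end{equation}

\emph{Step 3: integration.}
By \eqref{eq:gradient}, (ii) and the Cauchy--Schwarz inequality, for $z,z'\in S$,
\[
(\tilde v(z')-\tilde v(z))^2\lesssim T\int_0^1\Gamma((1-r)z+rz')\,dr .
\]
For each $r$, we have $\int_S\int_S\Gamma((1-r)z+rz')\,dz\,dz'\le2^{\dn}\vol(S)\int_S\Gamma$. This follows by substituting in the variable whose coefficient is at least $1/2$. Since $V$ contains the constants, we obtain $\int_S(\tilde v-\Pi\tilde v)^2\lesssim T\int_S\Gamma$.

For the remainder $w=v-\tilde v$, \eqref{eq:gradient} and \eqref{eq:sup} give
\[
\int_S(w-\Pi w)^2=\int_S(w-\Pi w)\,w\lesssim T\int_S\Gamma .
\]
Hence $\int_S(v-\Pi v)^2\lesssim T\int_S\Gamma$. Together with \eqref{eq:sup}, this proves both parts.
\end{proof}

\begin{lemma}[The finest scale]\label{lem:fine}
The number $\theta$ can be chosen, depending only on $\dn$ and $A$, so that the following holds. To each cell $S_a$ of an $\eta$-cover one can attach a measurable map $\Phi_a$ from $S_a$ to the unit ball of a separable Hilbert space, not depending on $(\beta,u)$. If the cover is adapted to $\bar\psi$, then on $S_a$,
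\[
v=\ell_a+\ip{T_a}{\Phi_a},\qquad\text{with $\ell_a$ affine and }\ |T_a|^2\lesssim1\wedge\min_{S_a}\Gamma .
\]
\end{lemma}

\begin{proof}
Until $\theta$ is chosen, no constant in this proof depends on it. By John's theorem, there is a linear map $\Lambda$ with $B(0,1)\subset\Lambda K_a\subset B(0,\sqrt{\dn})$. Write
\[
\chi(z)=\chi(z_a)+\chi'(z_a)(z-z_a)+r(z),\qquad \xi(x)=\eta^{-1}\Lambda^{-\top}\chi'(z_a)^\top x\in\R^{\dn}.
\]
Then $|r(z)|\le\frac A2|z-z_a|^2$, which is at most $A\eta/2$ on $z_a+K_a$. Let $z'$ minimize $\Gamma$ over $S_a$, and put $P_s=P_s^{\chi(z')}$ for $s=0,1$. For all vectors $b_s$ and all $z$,
\begin{equation}\label{eq:laplace}
F_s(\chi(z))-F_s(\chi(z'))-\ip{b_s}{\Lambda(z-z')}
=\log\int e^{\ip{\xi(x)-b_s}{\Lambda(z-z')}+\ip x{r(z)-r(z')}/\eta}\,P_s(dx).
\end{equation}

\emph{Step 1: exponential moments.}
By \eqref{eq:flat} and $K_a\subset B(0,\sqrt\eta)$, the function $F_s\circ\chi$ is $(9+A)$-flat on $z_a+K_a$. So we can choose $b_s$ such that the left-hand side of \eqref{eq:laplace} is bounded by $9+A$ there. Take $z=z'+\Lambda^{-1}w$, where $w$ ranges over the coordinate vectors multiplied by $\pm\frac12$. These points lie in $z_a+K_a$. With $c_0=1/(2\sqrt{\dn})$, we obtain
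\begin{equation}\label{eq:moment}
\int e^{c_0|\xi-b_s|}\,dP_s\le C,\qquad s=0,1 .
\end{equation}
Next, at the point $\chi(z')$,
\[
\tfrac12(F_0+F_1)-F_{1/2}=\tfrac12\int_0^1\big(s\wedge(1-s)\big)\,\partial_s^2F_s\,ds\le\Gamma(z').
\]
Consequently,
\begin{equation}\label{eq:hellinger}
\int\sqrt{dP_0\,dP_1}\ge e^{-\Gamma(z')},\qquad\int(\sqrt{dP_0}-\sqrt{dP_1})^2\le2\Gamma(z').
\end{equation}
If $\Gamma(z')\le1$, then \eqref{eq:moment}, \eqref{eq:hellinger} and the Cauchy--Schwarz inequality give
\[
e^{c_0|b_0-b_1|/2-1}\le\int e^{c_0|\xi-b_0|/2+c_0|\xi-b_1|/2}\sqrt{dP_0\,dP_1}\le C .
\]
In that case we replace $b_1$ by $b_0$. The identity \eqref{eq:laplace} remains true, and \eqref{eq:moment} holds with a larger constant.

\emph{Step 2: choice of $\theta$.}
With $C_1=2(\sqrt{\dn}+A)$, define the following vectors in $\R^{\dn+d}$:
\[
\phi(z)=\frac{\big(\Lambda(z-z_a),\ r(z)/\eta\big)}{C_1\theta},\qquad U_s(x)=C_1\theta\,\big(\xi(x)-b_s,\ x\big).
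\]
Then $|\phi|\le\frac12$ on $S_a$, and the exponent in \eqref{eq:laplace} equals $\ip{U_s(x)}{\phi(z)-\phi(z')}$. By \eqref{eq:moment}, $|x|\le1$ and Jensen's inequality, we can fix $\theta$ so small that
\[
\int e^{4|U_s|}\,dP_s\le\tfrac32,\qquad s=0,1 .
\]

\emph{Step 3: power series.}
Let $\mathcal A$ be the space of sequences $T=(T_j)_{j\ge0}$ with $T_j\in(\R^{\dn+d})^{\otimes j}$ and $\|T\|=\sum_j|T_j|<\infty$. It is a unital Banach algebra under the product $(TT')_j=\sum_{i\le j}T_i\otimes T'_{j-i}$. For $z\in S_a$, the evaluation $T[z]=\sum_j\ip{T_j}{\phi(z)^{\otimes j}}$ is a continuous algebra homomorphism.

For a vector $U$, put $\mathcal L(U)=(-\ip U{\phi(z')},U,0,\dots)$, so that $\|\mathcal L(U)\|\le2|U|$. Define
\[
G_s=\int\big(\exp\mathcal L(U_s)-1\big)\,dP_s\in\mathcal A .
\]
Then $\|G_s\|\le\int(e^{2|U_s|}-1)\,dP_s\le\frac12$, and the right-hand side of \eqref{eq:laplace} is $(\log(1+G_s))[z]$. Thus $v(z)$ is an affine function plus $T[z]$, where $T=\log(1+G_0)-\log(1+G_1)$. Since $\|G_0^j-G_1^j\|\le j2^{1-j}\|G_0-G_1\|$, the logarithmic series gives
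\[
\|T\|\le2\|G_0-G_1\|\le2 .
\]
If $\Gamma(z')\le1$, then $U_0=U_1$. The Cauchy--Schwarz inequality and \eqref{eq:hellinger} then give
\[
\|G_0-G_1\|\le\int e^{2|U_0|}\,|dP_0-dP_1|\le\sqrt{2\Gamma(z')}\,\Big(2\int e^{4|U_0|}\,d(P_0+P_1)\Big)^{1/2}\lesssim\sqrt{\Gamma(z')}.
\]
In all cases, $\|T\|^2\lesssim1\wedge\Gamma(z')$.

Finally, take $\Phi_a(z)=\frac12(\phi(z)^{\otimes j})_{j\ge0}$ and $T_a=2T$ in the Hilbert direct sum of the tensor powers. Then $|\Phi_a|\le1$ and $|T_a|\le2\|T\|$. The map $\Phi_a$ depends only on the chart and on $(z_a,K_a)$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\lambda_n$ be the empirical measure of $n$ independent draws from $\lambda$. Let $\Phi$ be a measurable map into a separable Hilbert space, with $\lambda(|\Phi|^2)\le J$ and $\lambda(\ip T\Phi^2)\le|T|^2$ for all $T$. For $x>0$, put $\delta^2=(J+x)/n$. With probability at least $1-e^{-x}$, every bounded $f=\ip T\Phi$ satisfies
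\[
|(\lambda_n-\lambda)(f)|\lesssim\delta\,|T|+\delta^2\|f\|_{L^\infty(\lambda)} .
\]
\end{lemma}

\begin{proof}
Consider the functions $f=\ip T\Phi$ with $|T|\le\delta$ and $\|f\|_{L^\infty(\lambda)}\le1$. By separability, the supremum $U$ of $|(\lambda_n-\lambda)(f)|$ over this class can be taken over a countable subclass. We have $\lambda(f^2)\le\delta^2$ and
\[
\E U\le\delta\,\E|(\lambda_n-\lambda)(\Phi)|\le\delta\sqrt{J/n}\le\delta^2 .
\]
By (T3), $U\lesssim\delta^2$ with probability at least $1-e^{-x}$. For general $f$ with $T\ne0$, apply this bound to $f$ divided by $(|T|/\delta)\vee\|f\|_{L^\infty(\lambda)}$.
\end{proof}

\end{document}
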